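\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tj}{{\tilde\jmath}}
\newcommand{\tk}{{\tilde k}}
\newcommand{\tm}{{\tilde m}}

\title{Identifiability of the rates of cell proliferation and phenotypic switching from a single colony size distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cancer cells can move reversibly between phenotypes which divide and die at different rates. The standard way to measure these rates is to sort cells by a biomarker and follow each phenotype over time, which requires the phenotypes to be known in advance. In this work, we prove that in principle no biomarker, sorting or time course is needed. For the multitype branching process model of division, death and switching, the distribution of the total number of cells in a colony at one time point determines the number of phenotypes, all of the rates, and the distribution of the founder's phenotype. The result holds within a class of models defined by two nondegeneracy conditions, which contains almost every model with irreducible switching. It remains true if small colonies go unrecorded, or if the total count comes from a bulk culture. The proof continues the probability generating function into the complex plane, where each singularity produces new singularities along the edges of the switching network. As a consequence, for almost every model, the number of phenotypes can be estimated consistently and the rates can be estimated at the parametric rate.
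\end{abstract}

\section{Introduction}

Genetically identical cancer cells often occupy several heritable states, and they switch between these states as the population grows \cite{gupta}. Some states tolerate treatment better than others \cite{sharma}. Predicting how a tumor responds to therapy therefore calls for the division rate and death rate of each state, together with the rates of switching.

Gunnarsson, Foo and Leder \cite{GFL} developed a statistical framework for estimating these rates under a multitype branching process model. They showed that all rates are identifiable if each phenotype is isolated and expanded, and the cells of each phenotype are counted over time. Among the limitations they list are the reliance on known biomarkers and the reliance on isolated subpopulations, and they ask what can be learned from more limited data. The question matters because the states responsible for resistance may have no known marker, and even their number may be unknown.

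We study the extreme case, in which the phenotype of no cell is ever observed. Single cells are plated and left to grow for a fixed time $T$, and the size of each colony is recorded. This is the design of a clonogenic assay. Each colony contributes one integer. One might expect such data to reveal only a few combinations of the rates, since the founder, the genealogy and the composition of each colony are all hidden.

Our main result is that the colony size distribution determines the entire model, outside a specified set of degenerate cases. The number of phenotypes need not be known, switching rates may be zero, and the founders may all be of one type. In fact, the relative frequencies of the colony sizes above any fixed threshold are enough.

We proceed as follows. Section \ref{sec:review} reviews earlier identifiability results, and Section \ref{sec:model} describes the model and the nondegeneracy conditions. Section \ref{sec:results} states the results, along with examples where identifiability fails. Section \ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

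\section{Review of prior identifiability results}\label{sec:review}

When phenotypes are observed, the rates can be read from moments. In \cite[Proposition 1]{GFL}, the initial slopes of the mean cell numbers give the switching rates and net birth rates, and the initial slopes of the variances separate division from death. This takes one isolated starting population per phenotype. For two types, Kumar et al.~\cite{kumar} propose fitting the mean and variance of the total cell number over time, again with sorted starting populations.

Wu et al.~\cite{wu1,wu2} infer subpopulation structure and drug-induced plasticity from total cell counts. Their data are collected at several times and drug concentrations, and they assess the recovery of parameters numerically. In Section \ref{sec:limits}, we show that for our model with three or more types, the mean and variance of the total count are insufficient even if they are known at all times.

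The closest theorem we know of with hidden types is due to Dragomir, Allman and Rhodes \cite{DAR}. They consider the same process without death, as a model of speciation. They prove generic identifiability up to relabeling from the genealogical tree with its branch lengths, in the limit of infinite depth. We allow death, and we observe only the number of tips of the tree at one finite time. In the opposite direction, Parigini and Greulich \cite{PG} show that in homeostatic tissues, many models of cell fate have the same clone size statistics asymptotically. Our result concerns the exact distribution at a finite time.

Our proof draws on two ideas from the theory of differential equations in the complex domain. The first is the representation of singular solutions by expansions containing logarithms, known as psi-series \cite{hille,DM}. The second is that resumming such an expansion in a variable like $x\log x$ reveals arrays of further singularities \cite{FLT}; see \cite{CC} for rigorous results of a related kind. We prove the versions of these facts that we need. The main new step is a rigidity result, Proposition \ref{prop:rigid}, which shows that the positions of the singularities determine the equation.

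\section{Models and methods}\label{sec:model}

\subsection{Multitype branching process model}

We use the model of \cite{GFL}. There are $K$ types, and cells act independently. A type-$k$ cell splits into two type-$k$ cells at rate $b_k\ge0$, dies at rate $d_k\ge0$, and becomes a type-$j$ cell at rate $\nu_{kj}\ge0$ for $j\ne k$. We write $\lambda_k:=b_k-d_k$, and we let $A$ be the matrix with entries $a_{kj}:=\nu_{kj}$ for $j\ne k$ and $a_{kk}:=\lambda_k-\sum_{j\neq k}\nu_{kj}$. Switching is \emph{irreducible} if every type can be reached from every other type by a sequence of switches with positive rates.

\subsection{Experimental assumptions and notation for the data}

A colony is founded by one cell, which has type $k$ with unknown probability $\alpha_k\ge0$. A \emph{model} is a vector $\theta=(b,d,\nu,\alpha)$. The set $\Theta_K$ of $K$-type models has dimension $K^2+2K-1$. A \emph{relabeling} of $\theta$ is obtained by permuting the types.

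Let $N(t)$ be the total number of living cells at time $t$. We fix $T>0$ and define the \emph{colony size distribution} by
\[
p_n(\theta):=\Prob_\theta(N(T)=n),\qquad n\ge0 .
\]
Put $v_k(t,z):=\E[(1+z)^{N(t)}\mid\text{type-$k$ founder}]-1$. The backward Kolmogorov equation \cite[Chapter V]{AN} reads
\begin{equation}\label{eq:back}
\partial_tv_k=b_kv_k^2+\sum_ja_{kj}v_j,\qquad v_k(0,z)=z,
\end{equation}
and the generating function of the data is
\begin{equation}\label{eq:G}
G(z):=\sum_np_n(\theta)(1+z)^n=1+\sum_k\alpha_kv_k(T,z).
\end{equation}

\subsection{Regular models}

Suppose that all $b_k>0$. Let $z^*$ be the supremum of those $z>0$ for which the solution of \eqref{eq:back} is finite on $[0,T]$. We show in Lemma \ref{lem:first} that the solution started from $z^*$ blows up exactly at time $T$, and that $(T-t)\,b_kv_k(t,z^*)$ tends to either $0$ or $1$ as $t\uparrow T$. We call $k$ a \emph{leading type} if the limit is $1$. There is always at least one leading type. Informally, the leading types are the likely founders of exceptionally large colonies.

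A model with $K\ge2$ types is \emph{regular at time $T$} if the following hold.
\begin{enumerate}[(R1)]
\item Switching is irreducible and all division rates are positive.
\item For each $j$, the nonzero numbers among $b_k\nu_{kj}$, $k\ne j$, are distinct.
\item There is only one leading type.
\end{enumerate}
Conditions (R2) and (R3) exclude exact ties. Condition (R2) is automatic for two types. No condition is placed on $\alpha$.

\section{Results}\label{sec:results}

\subsection{Structural identifiability from colony sizes}

Our main theorem says that a regular model is determined by its colony size distribution. It is enough to know the tail of the distribution up to a constant factor. This covers assays where colonies are scored only above a threshold size and the plating efficiency is unknown.

\begin{theorem}\label{thm:main}
Let $\theta\in\Theta_K$ and $\tilde\theta\in\Theta_{\tilde K}$ be regular at time $T$. Suppose that for some $q>0$,
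\[
p_n(\theta)=q\,p_n(\tilde\theta)\qquad\text{for all sufficiently large }n.
\]
Then $K=\tilde K$, $q=1$, and $\tilde\theta$ is a relabeling of $\theta$.
\end{theorem}
\begin{proof} Appendix \ref{app:main}. \end{proof}

The idea of the proof is as follows. At $z^*$, the function $v_j(T,\cdot)$ of the leading type $j$ blows up like a simple pole. Every type $k$ that can switch into $j$ then has a logarithmic singularity. Winding around $z^*$ many times makes this logarithm large, until $v_k$ blows up in turn. The position of the new singularity reveals $b_k\nu_{kj}/b_j$ up to a common time scale. Repeating the construction takes us backward through the whole switching network. If two models have the same $G$, then all these singularities must coincide, and we show that this forces the models to agree.

\subsection{Prevalence of regular models}

The next proposition shows that regularity is typical for every irreducible network. For two types, it can fail at no more than one time.

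\begin{proposition}\label{prop:generic}
\begin{enumerate}[(1)]
\item Fix $K\ge2$, $T>0$, and an irreducible pattern of nonzero switching rates. Lebesgue almost every choice of $(b,d,\nu)$ with this pattern is regular at time $T$.
\item A two-type model which satisfies {\rm(R1)} and has $(b_1,d_1)\ne(b_2,d_2)$ is regular at all times $T>0$, with at most one exception.
\end{enumerate}
\end{proposition}
\begin{proof} Appendix \ref{app:generic}. \end{proof}

Part (2) gives a statement with no exceptional set. If two such two-type models have the same colony size distributions at three time points, then both are regular at one of these times, so they agree up to relabeling.

\subsection{Unrestricted alternatives and estimation}

Theorem \ref{thm:main} compares two regular models. For almost every $\theta$, we can drop all conditions on a competing model with at most as many types. This leads to consistent estimation.

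Let $\hat p$ be the empirical distribution of $R$ independent colony sizes. Choose nonempty compact sets $\mathcal C_L\subset\Theta_L$ for $L\geq1$, for example by bounding the rates. Let $\hat\theta_L$ minimize $\|\hat p-p(\cdot)\|_{\ell^2}$ over $\mathcal C_L$, and let $\hat K$ be the smallest $L$ for which the minimum is at most $R^{-1/4}$.

\begin{theorem}\label{thm:ae}
Fix $K\ge2$ and $T>0$. For Lebesgue almost every $\theta\in\Theta_K$, the following hold.
\begin{enumerate}[(1)]
\item Any model with at most $K$ types, regular or not, which has the same colony size distribution as $\theta$ is a relabeling of $\theta$.
\item If the data come from $\theta$ and $\theta\in\mathcal C_K$, then $\Prob(\hat K=K)\to1$ as $R\to\infty$. The distance from $\hat\theta_K$ to the nearest relabeling of $\theta$ tends to $0$ almost surely and is $O_{\Prob}(R^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{app:ae}. \end{proof}

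\subsection{Bulk cultures and incomplete counts}

The experiments in \cite{GFL} start from many cells, and real counts may miss some cells. Neither feature destroys identifiability.

\begin{corollary}\label{cor:bulk}
In each of the following experiments, the distribution of the count at time $T$ determines $\theta$ up to relabeling among regular models. It also determines the additional parameter.
\begin{enumerate}[(1)]
\item The culture is started by a Poisson number of cells with unknown mean $\mu>0$, whose types are drawn independently from $\alpha$.
\item The culture is started by a fixed but unknown number $M\ge1$ of such cells.
\item The culture is started by one cell, and each cell alive at time $T$ is counted independently with unknown probability $\kappa\in(0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof} Appendix \ref{app:main}. \end{proof}

\subsection{Limits to identifiability}\label{sec:limits}

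Some nondegeneracy condition is necessary. If two types of a two-type model have the same division and death rates, then switching has no effect on $N(t)$. Likewise, any type of any model can be split into two identical copies. Thus, part (1) of Theorem \ref{thm:ae} cannot extend to all models with more than $K$ types.

Irreducibility cannot simply be dropped either. For two types with no switching, each type is a linear birth--death process, so $p_n=C_1r_1^{n-1}+C_2r_2^{n-1}$ for $n\ge1$. These four numbers cannot determine the five parameters $(b_1,d_1,b_2,d_2,\alpha_1)$. Adding switching adds two parameters, and yet it makes all seven generically identifiable.

Finally, two moments are not enough. The mean of $N(t)$ is $\alpha e^{tA}\mathbf 1$, and its second factorial moment is
\[
2\int_0^t\alpha e^{(t-u)A}\operatorname{diag}(b)\,(e^{uA}\mathbf 1)^2\,du,
\]
where the square is taken coordinatewise. For generic $A$ with eigenvalues $\mu_i$, the mean is a combination of the $e^{\mu_it}$ which equals $1$ at $t=0$. The second factorial moment is a combination of the $e^{\mu_it}$ and $e^{(\mu_i+\mu_j)t}$ which vanishes at $t=0$. Both curves are therefore described by $(K^2+7K-4)/2$ numbers, which is $(K-1)(K-2)/2$ fewer than the number of parameters. For $K\ge3$, a Gaussian approximation to endpoint total counts cannot identify the model, however many time points are used.

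\section{Discussion}\label{sec:discussion}

We have shown that for regular models, the rates of division, death and switching are encoded in the sizes of colonies at a single time, as is the number of phenotypes. Biomarkers remain necessary for giving the phenotypes a molecular meaning. They are not necessary for identifying the dynamics.

The results have several limitations. First, they do not say how many colonies are needed in practice. We have no bound on the constant in Theorem \ref{thm:ae}, and we expect it to grow quickly with $K$. The analytic continuation in the proof is not a stable numerical procedure.

Second, we have not shown that (R2) and (R3) are the weakest possible conditions. They may be replaceable by the requirement that no types can be merged. In the presence of ties, several types can blow up at the same point, and our construction does not cover that case.

Third, we assume that every phenotype divides, that both daughters inherit the phenotype of the mother, and that waiting times are exponential. Quiescent states, asymmetric division and age dependence all change the singularities of the generating function, and each would need a separate analysis.

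\appendix

\section{Singularities of the generating function}\label{app:sing}

\subsection{Normal form and singular solutions}

Assume that all $b_k>0$. Squares of vectors are taken coordinatewise. Define
\[
h_k:=a_{kk}/2,\qquad w_k:=b_kv_k+h_k,\qquad B_{kj}:=b_k\nu_{kj}/b_j\ \ (k\ne j),\qquad B_{kk}:=0,
\]
and $g:=-h^2-Bh$. Then \eqref{eq:back} becomes
\begin{equation}\label{eq:w}
\partial_tw=w^2+Bw+g,\qquad w(0,z)=h+zb.
\end{equation}
The triple $(b,B,h)$ determines $(b,d,\nu)$. Under (R1) and (R2), the matrix $B$ is \emph{admissible}: it has size at least two, it is nonnegative and irreducible with zero diagonal, and the positive entries in each column are distinct. We call $k$ a \emph{predecessor} of $j$ if $B_{kj}>0$.

In terms of the time $x$ remaining until a singularity, the equation is
\begin{equation}\label{eq:x}
dw/dx=-(w^2+Bw+g).
\end{equation}
In the next lemma, $B$ is any complex matrix with zero diagonal and $g$ is any complex vector.

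\begin{lemma}\label{lem:local}
Let $S$ be a nonempty set of types, let $\beta_k:=\sum_{j\in S}B_{kj}$, and let $c=(c_k)_{k\notin S}$ be a complex vector. Equation \eqref{eq:x} has a unique solution $P_S(x;c,B,g)$ such that
\[
w_j=1/x+O(1)\quad(j\in S),\qquad w_k=c_k-\beta_k\log x+o(1)\quad(k\notin S)
\]
as $x\to0$ along a ray with a given determination of $\log x$. If $(c,B,g)$ and $\operatorname{Im}\log x$ range over bounded sets, then $P_S$ is defined for $|x|$ below a uniform radius, it is holomorphic in all its arguments, and the error terms are uniform.
\end{lemma}

\begin{proof}
Write $w_j=1/x+R_j$ for $j\in S$ and $w_k=R_k-\beta_k\log x$ for $k\notin S$. The equation and the stated asymptotics are equivalent to $R$ being a bounded solution of
\begin{align*}
R_j(x)&=-x^{-2}\int_0^xu^2\big(R_j^2+(Bw)_j+g_j\big)\,du,\\
R_k(x)&=c_k-\int_0^x\big(w_k^2+(Bw)_k-\beta_k/u+g_k\big)\,du,
\end{align*}
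where the integrals are along the ray. For $R$ in any fixed ball of the supremum norm, the right sides equal $-\beta_j/2+O(|x\log x|)$ and $c_k+O(|x\log^2x|)$, and their Lipschitz constant in $R$ is $O(|x\log x|)$. For small $|x|$, they therefore define a contraction of any fixed sufficiently large ball. This gives existence and uniqueness. Applying the contraction to bounded holomorphic functions of $(\log x,c,B,g)$ gives the remaining claims.
\end{proof}

We write $P_j:=P_{\{j\}}$, and we use the same symbol for continuations of this solution along paths. By the dependence of solutions on parameters, the set of $(c,B,g)$ for which the solution continues along a given path is open, and the continuation is holomorphic there.

Two facts are used throughout. First, uniqueness in Lemma \ref{lem:local} gives the scaling identity
\begin{equation}\label{eq:scale}
\varepsilon P_j(\varepsilon\sigma;c,B,g)=P_j\big(\sigma;\ \varepsilon(c-\beta\log\varepsilon),\ \varepsilon B,\ \varepsilon^2g\big)
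\end{equation}
for any determination of $\log\varepsilon$, with $\log(\varepsilon\sigma)=\log\varepsilon+\log\sigma$. Second, when $B=0$ and $g=0$ the equations decouple, and $W=P_j(\sigma;y,0,0)$ is given by
\begin{equation}\label{eq:free}
W_j=1/\sigma,\qquad W_m=y_m/(1+\sigma y_m)\quad(m\ne j).
\end{equation}
The map $(\sigma,y)\mapsto W$ has an invertible Jacobian wherever it is finite.

We say that a branch of a vector-valued holomorphic function $w(z)$ has a \emph{pole of type $j$} at $z_0$ if, on a small sector with vertex $z_0$,
\[
w(z)=P_j\big(x(z);c(z),B,g\big),
\]
where $x$ and $c$ are holomorphic at $z_0$, $x(z_0)=0$ and $x'(z_0)\ne0$. The functions $x$, $c$ and the determination of $\log x$ are part of the data of the pole. Along a ray into such a pole, $w_j\sim1/x$ and all other coordinates are $O(|\log x|)$.

\subsection{The first singularity}

\begin{lemma}\label{lem:first}
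Assume {\rm(R1)}. Then $0<z^*<\infty$, and the solution started from $z^*$ blows up at time $T$. The set $S$ of leading types is nonempty, and $w(T-x,z^*)=P_S(x;c,B,g)$ for some real $c$. If $S=\{j\}$, then $w(T,\cdot)$, continued along the real axis, has a pole of type $j$ at $z^*$.
\end{lemma}

\begin{proof}
The system \eqref{eq:back} is cooperative, so for $z>0$ its solution is positive and increases with $z$. Let $a:=\max_k|a_{kk}|$. Whenever $U:=b_kv_k-a$ is positive, we have $\partial_tU\ge U^2$. Hence, for $0<z<z^*$ and $t<T$,
\[
0\le b_kv_k(t,z)\le(T-t)^{-1}+a .
\]
It follows that $z^*<\infty$, and that the solution from $z^*$ exists on $[0,T)$ and obeys the same bound. Existence on $[0,T]$ is an open condition on $z$ which holds at $z=0$. Thus $z^*>0$, and the solution from $z^*$ blows up at time $T$.

Put $x=T-t$, $u=-\log x$ and $Y=xw_k(t,z^*)$. Then $Y$ is bounded and
\[
dY/du=Y^2-Y+O(e^{-u}).
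\]
Outside any neighborhood of $\{0,1\}$, the drift is eventually bounded away from zero with the sign of $Y^2-Y$, so $Y$ tends to $0$ or $1$. If $Y\to1$, integrating the equation for $Y-1$ backward from $u=\infty$ gives $Y-1=O(e^{-u})$. If $Y\to0$, integrating forward gives first $Y=O(e^{-3u/4})$ and then $Y=O(ue^{-u})$.

Thus $w_j=1/x+O(1)$ for $j\in S$, and $w_k=O(|\log x|)$ for $k\notin S$. In the latter case, \eqref{eq:x} gives $dw_k/dx=-\beta_k/x+O(\log^2x)$, so $w_k+\beta_k\log x$ converges. If $S$ were empty, $w$ would stay bounded. Lemma \ref{lem:local} now identifies the solution with $P_S$.

Suppose that $S=\{j\}$. By \eqref{eq:scale} with $\varepsilon=x_0$ and by \eqref{eq:free}, the map $(x,c)\mapsto P_j(x;c,B,g)$ is locally invertible at $(x_0,c)$ for small $x_0>0$. So there are functions $x(z)$ and $c(z)$, holomorphic at $z^*$ and real for real $z$, with $x(z^*)=0$ and
\[
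w(t,z)=P_j\big(T-t+x(z);c(z),B,g\big).
\]
For real $z<z^*$, the solution exists on $[0,T]$, so $x(z)>0$ and we may take $t=T$.

It remains to show that $x'(z^*)\ne0$. Both $\partial_zw$ and $\partial_tw$ solve the linearization of \eqref{eq:w}, which is cooperative. Since $\partial_zw=b>0$ at $t=0$, there is a $C>0$ such that $C\partial_zw\ge\partial_tw$ at $z=z^*$ for all $t<T$. Multiplying the $j$-th coordinate by $(T-t)^2$ and letting $t\uparrow T$ gives $-Cx'(z^*)\ge1$. Here, $\partial_cP_j$ is bounded by Lemma \ref{lem:local} and Cauchy's estimate.
\end{proof}

\subsection{Generation of new poles}\label{app:children}

Let $B$ be admissible, and let $w$ have a pole of type $j$. We use $x$ as the local coordinate, and we write $\beta_m=B_{mj}$ for $m\ne j$. Fix a predecessor $k$ of $j$, and set
\[
\xi:=x\log x,\qquad\xi^*:=1/\beta_k,\qquad\rho:=1/(\beta_k\xi).
\]
By \eqref{eq:scale},
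\begin{equation}\label{eq:cont}
w=x^{-1}P_j(1;y,xB,x^2g),\qquad y:=xc(x)-\xi\beta .
\end{equation}

\paragraph{Reaching distant sheets.}
The right side of \eqref{eq:cont} is holomorphic whenever $x\ne0$ and $\xi$ are small, whatever the argument of $x$. For small $\eta>0$, the set of $\ell=\log x$ with $|e^\ell|<\eta$ and $|\ell e^\ell|<\eta$ is connected, as one sees by moving left and then vertically. So \eqref{eq:cont} continues $w$ to this whole set.

Let $\Log$ denote the principal logarithm. For large $n$, on compact subsets of $\mathbb C\setminus(-\infty,0]$, the equation $\ell e^\ell=\xi$ has the holomorphic solution
\[
\ell_n(\xi)=\Log\xi+2\pi in-\Log(2\pi in)+o(1),
\]
which is the $n$-th branch of the Lambert function \cite{lambert}. The functions $X_n(\xi):=\xi/\ell_n(\xi)$ tend to $0$ uniformly, and $X_n'=1/(1+\ell_n)\ne0$. We will continue $w$ along $x=X_n(\xi)$, where $\xi$ follows a fixed path $\Lambda$ in the open upper half-plane from a point near $0$ to a point near $\xi^*$.

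\paragraph{Approaching the next pole.}
For small $x$ and $\xi$, the value $P_j(1;\cdot)$ in \eqref{eq:cont} can be computed along $[0,1]$ or along the upper semicircle $\Gamma$ from $0$ to $1$, with the same result. We use $\Gamma$. At $x=0$, the solution is \eqref{eq:free} with $y=-\xi\beta$. Its poles other than $0$ are the points $1/(\beta_m\xi)$ with $\beta_m>0$. For $\xi\in\Lambda$, these lie in the lower half-plane, so \eqref{eq:cont} is holomorphic along $\Lambda$ for large $n$.

At $\xi=\xi^*$, these poles are real. By admissibility, only the one with $m=k$ lies at $1$. Fix $\sigma_0\in\Gamma$ close to $1$. By \eqref{eq:free} and the implicit function theorem, there are holomorphic functions $p$ and $y^+$ of $(y,B',g')$ near $(-\xi^*\beta,0,0)$ such that
\begin{equation}\label{eq:trans}
P_j(\sigma;y,B',g')=P_k(\sigma-p;y^+,B',g')
\end{equation}
for $\sigma$ near $\sigma_0$, with the principal logarithm of $\sigma-p$. When $B'=0$ and $g'=0$,
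\begin{equation}\label{eq:trans0}
p=-1/y_k,\qquad y_j^+=1/p,\qquad y_m^+=y_m/(1+py_m)\quad(m\ne j,k).
\end{equation}

From now on, $p$ and $y^+$ are evaluated at $(y,xB,x^2g)$. They are holomorphic functions of $(x,\xi)$ near $(0,\xi^*)$, and $p=\rho+O(x)$. Let $D$ be a small disc about $\xi^*$, and let $\Lambda$ end in $D$. At the end of $\Lambda$, we have $\operatorname{Im}p<0$ for large $n$, so \eqref{eq:trans} holds along the rest of $\Gamma$. Using \eqref{eq:scale} again, now with $\log\varepsilon=\Log x$, we obtain
\begin{equation}\label{eq:child}
w=P_k(x^+;c^+,B,g),\qquad x^+:=x(1-p),\qquad c_m^+:=y_m^+/x+B_{mk}\Log x,
\end{equation}
where $\log x^+=\Log x+\log(1-p)$. Note that $\arg X_n(\xi)$ is close to $-\pi/2$ on $D$, so $\Log x$ is holomorphic there.

\begin{lemma}\label{lem:child}
For all large $n$, this continuation of $w$ has a pole of type $k$ at a point $\xi_n\to\xi^*$, and it has no other singularity in $D$. Put $x_n:=X_n(\xi_n)$ and $\beta_j:=\infty$, with the convention $\infty/(\infty-\beta_k)=1$. At these poles, as $n\to\infty$,
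\begin{align}
x_nc_m^+&\to\beta_m/(\beta_m-\beta_k)&&\text{for }m\ne k,\label{eq:mem1}\\
c_m^+-B_{mk}\Log x_n&\to c_m(0)+\gamma_m&&\text{if }\beta_m=0,\label{eq:mem2}
\end{align}
where $\gamma_m$ depends only on $B$, $j$, $k$ and $m$. In particular, poles of every type can be reached by continuing $w$ within any neighborhood of a given pole.
\end{lemma}

\begin{proof}
Along $x=X_n(\xi)$, the function $1-p$ converges uniformly on $D$ to $1-\rho$, which has a simple zero at $\xi^*$. By Hurwitz's theorem, $1-p$ has exactly one zero $\xi_n$ in $D$, and this zero is simple. Since $\xi$ is a local coordinate, \eqref{eq:child} describes a pole of type $k$.

The limit \eqref{eq:mem1} follows from \eqref{eq:trans0}, because $y\to-\beta/\beta_k$ and $x_n\Log x_n\to0$. If $\beta_m=0$, then $y_m=xc_m(x)$, and Taylor expansion gives $y_m^+=x(c_m(0)+\gamma_m(\xi))+O(x^2)$. Here, $\gamma_m(\xi)$ is the derivative of $y^+_m$ with respect to $B'$ in the direction $B$, at the point $(-\xi\beta,0,0)$. This proves \eqref{eq:mem2}. The last claim follows by repeating the construction, since $B$ is irreducible.
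\end{proof}

We call the poles in Lemma \ref{lem:child} the \emph{children of type $k$} of the original pole.

\section{The poles determine the equation}\label{app:rigid}

\begin{proposition}\label{prop:rigid}
Let $B$ and $\tilde B$ be admissible, possibly of different sizes. Suppose that $w$ and $\tilde w$ have poles for the systems $(B,g)$ and $(\tilde B,\tilde g)$, respectively, at the same point and on a common sector. Assume the following.
\begin{itemize}
\item[\rm(H)] Whenever $w$ and $\tilde w$ are continued along a common path to a pole of one of them, the other does not extend holomorphically to that point.
\end{itemize}
Then the systems have the same size, and there is an $r>0$ such that, after relabeling,
\[
w=r\tilde w,\qquad B=r\tilde B,\qquad g=r^2\tilde g .
\]
\end{proposition}

\begin{proof}
A \emph{common pole} is a point reached by simultaneous continuation where both functions have poles. Quantities belonging to $\tilde w$ carry a tilde. The \emph{ratio} of a common pole is $\lim\tilde x/x$. The pole is \emph{aligned} if its ratio is $1$ and $\log\tilde x-\log x\to0$.

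\medskip\noindent\emph{Step 1: The children coincide.}
Consider a common pole of types $(j,\tj)$ with ratio $r$, and fix a predecessor $k$ of $j$. For bounded $\xi$, we have $\tilde x\log\tilde x=r\xi+o(1)$ as $x\to0$.

Suppose that $r\notin(0,\infty)$. Take $\Lambda$ and $D$ so close to the positive real axis that the closure of $r(\Lambda\cup D)$ misses $[0,\infty)$. The decoupled solution for $\tilde w$ then has no pole on $(0,1]$. So formula \eqref{eq:cont} for $\tilde w$, computed along $[0,1]$, is holomorphic on $\Lambda\cup D$ for large $n$. Since $w$ has a pole in $D$, this contradicts (H). Hence $r>0$.

Now replace $(\tilde w,\tilde B,\tilde g,\tilde x)$ by $(r\tilde w,r\tilde B,r^2\tilde g,\tilde x/r)$. By \eqref{eq:scale}, with a suitable determination of $\log r$, this makes the pole aligned. Write $\tilde x=x(1+\delta(x))$, where $\delta$ is holomorphic and $\delta(0)=0$. Scaling $\tilde w$ by $x$ gives
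\[
\tilde w=x^{-1}P_{\tj}(1+\delta;\tilde y,x\tilde B,x^2\tilde g),\qquad\tilde y:=x\tilde c(x)-\xi\tilde\beta .
\]
We continue this formula along $\Lambda$ as in Appendix \ref{app:children}. If no entry of $\tilde\beta$ were equal to $\beta_k$, then $\tilde w$ would be holomorphic on a small disc $D$, contradicting (H). So there is a unique $\tk$ with $\tilde\beta_{\tk}=\beta_k$, and we call $(k,\tk)$ a \emph{matched pair}. By symmetry, every predecessor of $\tj$ also belongs to a matched pair.

The construction leading to \eqref{eq:child} now applies to $\tilde w$, with
\[
\tilde x^+=x(1+\delta-\tilde p),\qquad\tilde c_{m}^+=\tilde y_m^+/x+\tilde B_{m\tk}\Log x .
\]
The limits \eqref{eq:mem1} and \eqref{eq:mem2} hold for $\tilde w$ by the same proof. The only singularity of $\tilde w$ in $D$ is the simple zero of $1+\delta-\tilde p$. By (H), this zero is $\xi_n$. Thus, the children are common poles. The quotient $\tilde x^+/x^+$ is holomorphic on $D$ and tends to $1$ on the boundary of $D$, so it tends to $1$ uniformly.

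We have also shown that, for any pair of functions satisfying (H), the ratio of a common pole is a positive entry of the first matrix divided by a positive entry of the second. There are only finitely many such quotients. The ratios of the children tend to $1$, so they \emph{equal} $1$ for all large $n$. The two logarithms in \eqref{eq:child} are close at the end of $\Lambda$, so $\log\tilde x^+-\log x^+=\Log(\tilde x^+/x^+)$ throughout $D$. Hence the children are aligned for large $n$.

We rescale once and for all so that the initial common pole is aligned. It remains to prove the proposition with $r=1$.

\medskip\noindent\emph{Step 2: First-order comparison.}
At an aligned pole with a matched pair $(k,\tk)$, define
\[
\Delta(x,\xi):=\delta+p-\tilde p=(\tilde x^+-x^+)/x .
\]
This function is holomorphic near $(0,\xi^*)$, and $\Delta(0,\xi)=0$. By Step 1, the function $\Delta(X_n(\xi),\xi)$ vanishes to order at least two at $\xi_n$. Dividing by $X_n(\xi)^s$ and letting $n\to\infty$, we find that for any integer $s\geq1$,
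\begin{equation}\label{eq:double}
\Delta=x^s\Delta_s(\xi)+O(x^{s+1})\quad\Longrightarrow\quad\Delta_s(\xi^*)=\Delta_s'(\xi^*)=0 .
\end{equation}
By \eqref{eq:trans0} and the expansion $-1/y_k=\rho+xc_k(0)\rho^2+O(x^2)$,
\[
\Delta_1(\xi)=\delta'(0)+\big(c_k(0)-\tilde c_{\tk}(0)\big)\rho^2+\varphi(\xi).
\]
The term $\varphi$ comes from the derivatives of $p$ and $\tilde p$ with respect to the matrix argument. It depends only on $B$, $\tilde B$ and the types $j,\tj,k,\tk$. Therefore, \eqref{eq:double} gives
\begin{equation}\label{eq:bound}
c_k(0)-\tilde c_{\tk}(0)=\varphi'(\xi^*)/(2\beta_k),
\end{equation}
and this value is the same at every aligned pole of types $(j,\tj)$. If $B=\tilde B$, $j=\tj$ and $k=\tk$, then $\varphi=0$. In that case, \eqref{eq:double} gives $c_k(0)=\tilde c_k(0)$ and $\delta'(0)=0$.

\medskip\noindent\emph{Step 3: The matrices agree.}
A \emph{chain} is a sequence of pairs $(j_0,\tj_0),\dots,(j_L,\tj_L)$, $L\ge1$, such that $(j_0,\tj_0)$ are the types of an aligned pole and
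\[
B_{j_{i+1}j_i}=\tilde B_{\tj_{i+1}\tj_i}>0\qquad\text{for all }i<L .
\]
By Step 1, each pair in a chain gives the types of some aligned pole. Moreover, any sequence of successive predecessors of $j_0$, or of $\tj_0$, is one coordinate of a chain.

\emph{Claim.} For each chain from $(j,\tj)$ to $(m,\tm)$, there is a constant $C$ with the following property. At every aligned pole of types $(j,\tj)$, we have $\beta_m=\tilde\beta_{\tm}$, where $\beta_j=\tilde\beta_{\tj}=\infty$. If this common value is finite, then $|c_m(0)-\tilde c_{\tm}(0)|\le C$. If $B=\tilde B$ and the two coordinates of the chain coincide, we can take $C=0$.

We use induction on $L$. Whenever $(m,\tm)$ is a matched pair, and in particular when $L=1$, the claim follows from Step 2. Otherwise, let $(k,\tk)$ be the second pair of the chain, and apply the induction hypothesis to the children of types $(k,\tk)$. It shows that $m=k$ if and only if $\tm=\tk$. Since $(m,\tm)$ is not matched, neither equality holds. It then shows that $B_{mk}=\tilde B_{\tm\tk}$, and that $c_m^+-\tilde c_{\tm}^+$ is bounded uniformly in $n$. Multiplying by $x_n$ and using \eqref{eq:mem1}, we obtain
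\[
\frac{\beta_m}{\beta_m-\beta_k}=\frac{\tilde\beta_{\tm}}{\tilde\beta_{\tm}-\beta_k}.
\]
Thus $\beta_m=\tilde\beta_{\tm}$. The pair is not matched, so this value is $0$ or $\infty$. If it is $0$, the logarithms in \eqref{eq:mem2} cancel, and
\[
c_m(0)-\tilde c_{\tm}(0)=\lim_{n\to\infty}(c_m^+-\tilde c_{\tm}^+)-\gamma_m+\tilde\gamma_{\tm}.
\]
This gives the required bound. If $B=\tilde B$ and the coordinates of the chain coincide, the right side is zero. The claim is proved.

Let $\mathcal R$ be the set of pairs reached by chains from the types $(j_0,\tj_0)$ of the initial pole. By irreducibility, $\mathcal R$ projects onto both sets of types. Any such chain can be extended until its first coordinate returns to $j_0$, and the claim then forces its second coordinate to be $\tj_0$. Hence any two elements $(j,\tj)$ and $(m,\tm)$ of $\mathcal R$ are joined by a chain. By the claim, $m=j$ if and only if $\tm=\tj$, and $B_{mj}=\tilde B_{\tm\tj}$. So $\mathcal R$ is the graph of a bijection, and after relabeling, $B=\tilde B$.

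For every $j$, there is now an aligned pole of types $(j,j)$. By Step 2 and the claim with $C=0$, every such pole satisfies
\begin{equation}\label{eq:equal}
c(0)=\tilde c(0),\qquad\delta'(0)=0 .
\end{equation}
Applying this to its children and using \eqref{eq:child}, we obtain, for all large $n$,
\begin{equation}\label{eq:yplus}
y^+=\tilde y^+\quad\text{at }(x,\xi)=(x_n,\xi_n).
\end{equation}

\medskip\noindent\emph{Step 4: The constant terms agree.}
Put $f:=g-\tilde g$. Take an aligned pole of types $(j,j)$ and a predecessor $k$ of $j$. By \eqref{eq:equal}, we have $y-\tilde y=x^2e+O(x^3)$ for some vector $e$, and $\delta=\delta_2x^2+O(x^3)$.

The same functions $p$ and $y^+$ from \eqref{eq:trans} now serve both systems. We need their first derivatives in $y$ and $g'$ at $(-\xi\beta,0,0)$. When $B'=0$, each coordinate solves $dW_m/d\sigma=-W_m^2-g'_m$. The point $p$ is the pole of $W_k$, and $y_j^+=W_j(p)$. The equation for $1/W_k$ and the Laurent expansion of $W_j$ give
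\[
p=\int_{1/y_k}^0\frac{du}{1+g'_ku^2}=-\frac1{y_k}+\frac{g'_k}{3y_k^3}+O(|g'|^2),\qquad y_j^+=\frac1p-\frac{g'_j\,p}{3}+O(|g'|^2).
\]
Since $y_k=-1/\rho+O(x)$, it follows that
\begin{align*}
\Delta&=x^2\big(\delta_2+e_k\rho^2-\tfrac13f_k\rho^3\big)+O(x^3),\\
y_j^+-\tilde y_j^+&=x^2\big(-e_k+\tfrac13f_k\rho-\tfrac13f_j\rho\big)+O(x^3).
\end{align*}
At $\xi=\xi^*$, we have $\rho=1$. The first line and \eqref{eq:double} give $2e_k=f_k$. The second line and \eqref{eq:yplus} give $3e_k=f_k-f_j$. Therefore,
\[
f_k=-2f_j\qquad\text{whenever $k$ is a predecessor of $j$}.
\]
Every type has a predecessor. Choosing $j$ to maximize $|f_j|$ shows that $f=0$.

\medskip\noindent\emph{Step 5: The functions agree.}
Return to the initial pole, and consider its children of any one type. The two systems are now identical. By \eqref{eq:trans0}, the map $y\mapsto y^+(y,B',g')$ has an invertible Jacobian at $(-\xi^*\beta,0,0)$. It is therefore injective on a fixed neighborhood of $-\xi^*\beta$ for all small $(B',g')$. By \eqref{eq:yplus}, we get $y=\tilde y$ at $(x_n,\xi_n)$ for large $n$. Hence $c(x_n)=\tilde c(x_n)$ and $p=\tilde p$ at these points. Since $\Delta(x_n,\xi_n)=0$, we also get $\delta(x_n)=0$.

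The points $x_n$ are nonzero and tend to $0$. By the identity theorem, $c=\tilde c$ and $\delta=0$ identically, so $w=\tilde w$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:bulk}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The hypothesis says that $G-q\tilde G$ is a polynomial. By \eqref{eq:G}, this is an identity between $w(T,\cdot)$ and $\tilde w(T,\cdot)$, and it persists under simultaneous analytic continuation.

We first verify (H). Suppose that a continuation of $w$ has a pole at $z_0$, while the corresponding branch of $\tilde w$ is holomorphic there. Then $G$ is bounded on all continuations within a small disc about $z_0$. By Lemma \ref{lem:child}, one of these continuations has a pole of a type $m$ with $\alpha_m>0$. At that pole, $G\sim\alpha_m/(b_mx)$, which is a contradiction. The same argument applies with the two models interchanged.

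By Lemma \ref{lem:first}, the functions $w(T,\cdot)$ and $\tilde w(T,\cdot)$ have poles at $z^*$ and $\tilde z^*$, and they are holomorphic on $[-1,z^*)$ and $[-1,\tilde z^*)$, respectively. So (H) implies that $z^*=\tilde z^*$. Proposition \ref{prop:rigid} now gives $K=\tilde K$ and, after relabeling,
\[
w(T,z)=r\tilde w(T,z),\qquad B=r\tilde B,\qquad g=r^2\tilde g .
\]
Interchanging the models if necessary, we may assume that $r\ge1$.

The function $\hat w(t,z):=r\tilde w(rt,z)$ solves the same differential equation as $w$, and $\hat w(T/r,z)=w(T,z)$. Solving backward for a time $T/r$ gives
\[
w(T-T/r,z)=r(\tilde h+z\tilde b),\qquad-1\le z\le0 .
\]
If $r>1$, the generating function of $N(T-T/r)$ is then affine, so this colony size is at most $1$ almost surely. That is impossible, since the division rates are positive. Hence $r=1$, and the last display gives $h=\tilde h$ and $b=\tilde b$. Together with $B=\tilde B$, this shows that all rates agree.

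Finally, $\sum_k(\alpha_k-q\tilde\alpha_k)v_k(T,z)$ is a polynomial in $z$. Continuing it to a pole of type $k$ shows that $\alpha_k=q\tilde\alpha_k$. Summing over $k$ gives $q=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bulk}]
(1) The count has generating function $\exp(\mu(G-1))$. Equality of two such functions gives $\mu(G-1)=\tilde\mu(\tilde G-1)$, so Theorem \ref{thm:main} applies with $q=\tilde\mu/\mu$.

(2) The identity is now $G^M=\tilde G^{\tilde M}$. The verification of (H) is unchanged, so the rates agree as above. At a pole of a type $k$ with $\alpha_k>0$, the left side has order $x^{-M}$. The right side has order $x^{-\tilde M}$ if $\tilde\alpha_k>0$, and it grows at most like a power of $|\log x|$ otherwise. So $M=\tilde M$. It follows that $G=\tilde G$, and Theorem \ref{thm:main} applies.

(3) The identity is $G(\kappa z)=\tilde G(\tilde\kappa z)$. Applying the proof of Theorem \ref{thm:main} to $w(T,\kappa z)$ and $\tilde w(T,\tilde\kappa z)$ shows that these two functions are equal, and that $B=\tilde B$, $h=\tilde h$ and $\kappa b=\tilde\kappa\tilde b$. Comparing the two sides of the identity at a pole of type $k$ gives $\alpha_k/b_k=\tilde\alpha_k/\tilde b_k$. Thus $\kappa\alpha=\tilde\kappa\tilde\alpha$. Summing the coordinates gives $\kappa=\tilde\kappa$, and the remaining parameters agree.
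\end{proof}

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

\begin{proof}
(1) Conditions (R1) and (R2) fail only on a null set. For the given pattern, $(b,d,\nu)\mapsto(b,B,h)$ is a diffeomorphism from the set of positive rates onto an open set. Suppose that the set $S$ of leading types has at least two elements. By Lemma \ref{lem:first},
\[
b=\big(P_S(T;c,B,g)-h\big)/z^*
\]
for some $c\in\mathbb R^{K-|S|}$. So $(b,B,h)$ lies in the image of a smooth map of the variables $(z^*,c,B,h)$, defined on an open set. The pair $(z^*,c)$ has dimension $K-|S|+1<K$, so this image is null. There are finitely many choices of $S$.

(2) Only (R3) needs to be checked. If both types are leading at time $T$, then $w(T-x,z^*)=P_{\{1,2\}}(x;B,g)$. This solution has no free constants, so it is the same for every such $T$. Let $V(x)$ be the corresponding solution in the variables $v$. If there were two such times, then $V$ would be positive up to the larger one, and $E:=V_1-V_2$ would vanish at both. We show that this is impossible.

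A dot denotes differentiation in forward time, $-d/dx$. At a zero $x$ of $E$, we have $V(x)=(z,z)$ with $z>0$, and
\[
\dot E=z\,\psi(z),\qquad\psi(z):=\lambda_1-\lambda_2+(b_1-b_2)z .
\]
The solution started from $(z,z)$ blows up at time $x$, so a larger zero $x$ corresponds to a smaller $z$. If $b_1=b_2$, then $\psi$ is a nonzero constant. The derivative of $E$ then has the same strict sign at every zero, so there is at most one zero.

Suppose instead that $b_1>b_2$. Since $V_k\sim1/(b_kx)$, the analytic function $E$ is negative near $x=0$. Let $x_1<x_2$ be its first two zeros, with corresponding values $z_1>z_2$. Since $E<0$ on $(0,x_1)$, we have $\psi(z_1)\le0$. Hence $\psi(z_2)<0$, which implies that $E<0$ on $(x_1,x_2)$.

So $E$ has a local maximum at $x_1$. It follows that $\psi(z_1)=0$, that $\dot V_1=\dot V_2$ at $x_1$, and that
\[
0\ge\ddot E=(b_1-b_2)\,z_1\dot V_1\qquad\text{at }x_1 .
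\]
Thus $\dot V\le0$ at $x_1$, and the constant $(z_1,z_1)$ is a supersolution of the cooperative system \eqref{eq:back}. This contradicts blow-up.
\end{proof}

\section{Proof of Theorem \ref{thm:ae}}\label{app:ae}

\begin{proof}
(1) Put $J:=\dim\Theta_K$. The solution of \eqref{eq:back} with $z=-1$ stays in $[-1,0]^K$. Hence each $p_n$ is real analytic on a neighborhood of $\Theta_K$ in $\mathbb R^J$. Let $\mathcal Z\subset\Theta_K$ be the set of models which are not regular at time $T$. By Proposition \ref{prop:generic}, this set is null.

Let $J'$ be the largest rank of the differentials $(dp_n)_{n\ge0}$ on the interior of $\Theta_K$, and suppose that $J'<J$. Near a point where this rank is attained, we can take $J'$ of the $p_n$ as part of a coordinate system on a box, and every other $p_n$ depends only on these coordinates. The colony size distribution is then constant on slices of positive dimension. By Fubini's theorem, some slice contains infinitely many regular models, which contradicts Theorem \ref{thm:main}.

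So there is a map $\Phi=(p_{n_1},\dots,p_{n_J})$ whose Jacobian determinant is not identically zero. By analyticity, the determinant is nonzero almost everywhere. The set $\Phi(\mathcal Z)$ is null because $\Phi$ is smooth. Its preimage is null because $\Phi$ is a local diffeomorphism outside a null set. Thus, for almost every $\theta$, the derivative of $\Phi$ is invertible at $\theta$ and $\Phi(\theta)\notin\Phi(\mathcal Z)$.

Fix such a $\theta$, which is in particular regular. A model with fewer than $K$ types can be regarded as an element of $\mathcal Z$ by adding types that never occur. So any model with at most $K$ types and the same distribution as $\theta$ is a regular $K$-type model, and Theorem \ref{thm:main} applies.

(2) By Scheff\'e's lemma, $p(\cdot)$ is continuous into $\ell^1$, and hence into $\ell^2$. Let $\epsilon_R:=\|\hat p-p(\theta)\|_{\ell^2}$. Then $\epsilon_R\to0$ almost surely and $\E\epsilon_R^2\le1/R$. By part (1) and compactness, $p(\theta)$ is at a positive distance from $p(\mathcal C_L)$ for each $L<K$. Since $\Prob(\epsilon_R>R^{-1/4})\to0$, we obtain $\Prob(\hat K=K)\to1$.

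By the definition of $\hat\theta_K$, we have $\|p(\hat\theta_K)-p(\theta)\|_{\ell^2}\le2\epsilon_R$. Compactness and part (1) imply that $\hat\theta_K$ approaches the set of relabelings of $\theta$ almost surely. The map $\Phi$ is invariant under relabeling and has a Lipschitz inverse near $\theta$. The distance to the nearest relabeling is therefore eventually at most a constant times $\epsilon_R$, which is $O_{\Prob}(R^{-1/2})$.
\end{proof}

\end{document}
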